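# Removing Tunability in Quantum Data Re-Uploading by Truncating a Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Pira proved that a data re-uploading circuit with tunable frequencies can be approximated to error $\varepsilon$ by a circuit with one fixed frequency, at depth $O_\sigma[(\log(1/\varepsilon))^\sigma]$ for every $\sigma>1$ plus a target dependent overhead. We give an elementary proof, which also covers the optimal exponent $\sigma=1$. A classical series for $e^{ib\theta}$ has terms whose real parts share a sign and whose imaginary parts share a sign. Its partial sums are therefore bounded by one, and so are amplitudes of fixed upload circuits. The error is the tail of a geometric series. One tunable gate costs at most $4\log_2(1/\varepsilon)+5$ uploads beyond its integer part. We also reprove the logarithmic lower bound by a short induction. The only result quoted without proof is the Fejér–Riesz factorization.

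## I. Introduction

A data re-uploading circuit alternates trainable rotations with gates that encode the input. If the encoding frequencies can be trained, one qubit is already a universal approximator [1]. Pérez-Salinas, Yaghubi Rad, Barthe and Dunjko showed that universality survives when all uploads share one fixed frequency [2]. This raises the question of how much depth is needed to replace a tunable frequency.

The main theorem of Liu and Pira [3, Theorems 11 and 12] is that polylogarithmic depth suffices. Their proof extends the target to a periodic Gevrey function, applies Jackson's theorem at an optimized derivative order, rescales the approximant, and realizes it by generalized quantum signal processing (QSP) [4]. They also derive logarithmic lower bounds from the Turán–Nazarov inequality [5]. Senge [6, Sec. 10.30.4] has since reported the single gate bound
$$D\le \tfrac2\pi|w|+\tfrac{32}\pi\ln(1/\varepsilon)+17, \tag{1}$$
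together with its extension to circuits, so the logarithmic rate is not new here. Only the statement of that result was available to us, and our comparison with it concerns the bound alone. With controlled oracles and ancillas, logarithmic precision dependence for fractional queries goes back to Gilyén, Su, Low and Wiebe [7, Corollary 72].

This work shortens the proofs in two places.

First, we replace all the approximation theory in the upper bound by one explicit finite sum. No extension, smoothing kernel, Fourier coefficient estimate or rescaling is needed. For $L$ layers in $m$ variables, with frequencies $w_{jk}=K_{jk}\frac\pi2+\eta_{jk}$, we obtain
$$D\le\sum_{j,k}|K_{jk}|+Lm\left(4\log_2\frac{Lm}{\varepsilon}+5\right). \tag{2}$$
The sum is classical, and its boundedness is known from Strang's work on difference schemes [8, 9]. Our contribution is to observe that it solves the fixed upload problem as it stands. We prove every property of it that we use.

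Second, we replace the Turán–Nazarov inequality in the lower bound by an induction on the number of frequencies.

Section II sets out the models and tools, and Section III states the results. Section IV discusses the two mechanisms and their sources, and Section V concludes. The upper bounds are proved in Appendices A and B, and the lower bound in Appendix C.

## II. Preliminaries and Methods

### Notation

Let $W(x)=e^{i\frac\pi2x\sigma_z}$ denote the fixed upload gate. We use the operator norm and the Frobenius norm, which satisfy $\|\cdot\|_{\rm op}\le\|\cdot\|_F$. For $d\ge0$, let
$$\mathcal E_d=\operatorname{span}_{\mathbb C}\{e^{ik\theta}:k=-d,-d+2,\dots,d\}.$$
An *exponential polynomial with at most $S$ terms* is a sum of at most $S$ functions $ae^{i\lambda t}$ with $a\in\mathbb C$ and $\lambda\in\mathbb R$.

### A. Circuit models

**Definition 1 (Upload circuits [2, 3]).** Let $x\in[0,1]^m$. A *tunable upload circuit* with $L$ layers and a *fixed upload circuit* of depth $D$ are, respectively, products
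$$V(x)=A_0\prod_{j=1}^L\Big[\Big(\prod_{k=1}^m e^{iw_{jk}x_k\sigma_z}\Big)A_j\Big],\qquad U(x)=B_0\prod_{r=1}^D\big[W(x_{k_r})B_r\big].$$
Here $w_{jk}\in\mathbb R$, $k_r\in\{1,\dots,m\}$, and $A_j,B_r\in SU(2)$ do not depend on $x$.

To recover the angle parametrization of [3], write each constant gate as $e^{i\alpha\sigma_z}e^{i\beta\sigma_y}e^{i\gamma\sigma_z}$, working from left to right, and commute the last factor through the next upload. As in [3, Theorem 12], depth counts uploads, and the blocks replacing different tunable gates may have different lengths. Since $W^{-1}=(i\sigma_x)W(i\sigma_x)^{-1}$, the power $W^K$ is a fixed upload circuit of depth $|K|$ for every $K\in\mathbb Z$.

### B. Generalized QSP theorem

**Theorem 2 (Fejér–Riesz [10]).** If $T(\phi)=\sum_{|k|\le d}t_ke^{ik\phi}$ is nonnegative for all real $\phi$, then $T(\phi)=|q(e^{i\phi})|^2$ for a polynomial $q$ of degree at most $d$.

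**Lemma 3 (Realization [4, 11]).** If $P\in\mathcal E_d$ and $|P|\le1$ on $\mathbb R$, then $P$ is the upper left entry of a product
$$R(\theta)=B_0e^{i\theta\sigma_z}B_1\cdots e^{i\theta\sigma_z}B_d,\qquad B_r\in SU(2).$$

This is the synthesis step also used in [2, 3]. Appendix A includes its standard proof.

### C. Approximation tools

The upper bound rests on the next lemma, proved in Appendix B.

**Lemma 4 (Truncated multiple angle series).** Let $-1\le b\le1$ and $N\ge1$. Define
$$c_0=1,\qquad c_{n+1}=\frac{(2n+1)^2-b^2}{(2n+1)(2n+2)}\,c_n, \tag{3}$$
$$P_N(\theta)=\sum_{n=0}^{N-1}c_n\sin^{2n}\theta\left(\cos\theta+\frac{ib}{2n+1}\sin\theta\right). \tag{4}$$
Then $P_N\in\mathcal E_{2N-1}$, $|P_N|\le1$ on $\mathbb R$, and $|P_N(\theta)-e^{ib\theta}|\le2^{-N}$ for $|\theta|\le\pi/4$.

The lower bound uses a special case of Turán's inequality [5, 12], proved in Appendix C.

**Lemma 5 (Extrapolation).** If $h$ is an exponential polynomial with at most $n+1$ terms, then $|h(4)|\le81^n\sup_{[0,1]}|h|$.

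## III. Main Results

### A. Upper bounds from truncation

**Theorem 6 (Single gate upper bound).** Let $w=K\frac\pi2+\eta$ with $K\in\mathbb Z$ and $|\eta|\le\pi/4$. For every $N\ge1$, some fixed upload circuit $U$ of depth $D=|K|+2N-1$ satisfies
$$\sup_{x\in[0,1]}\|U(x)-e^{iwx\sigma_z}\|_F\le2^{1-N/2}.$$
In particular, error at most $\varepsilon\in(0,1)$ is reached at depth $D\le|K|+4\log_2(1/\varepsilon)+5$.

See Appendix B for the proof. This bound is smaller than (1), because $|K|\le\frac2\pi|w|+\frac12$ and $4/\ln2\approx5.77$, whereas $32/\pi\approx10.19$.

**Theorem 7 (Circuit wise upper bound).** Let $V$ be a tunable upload circuit with $L\ge1$ layers in $m$ variables. Write $w_{jk}=K_{jk}\frac\pi2+\eta_{jk}$ with $K_{jk}\in\mathbb Z$ and $|\eta_{jk}|\le\pi/4$. For every $N\ge1$, some fixed upload circuit $U$ of depth $D=\sum_{j,k}|K_{jk}|+Lm(2N-1)$ satisfies
$$\sup_{x\in[0,1]^m}\|U(x)-V(x)\|_{\rm op}\le Lm\,2^{1-N/2}.$$
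In particular, error at most $\varepsilon\in(0,1)$ is reached at a depth obeying (2).

See Appendix B for the proof.

These statements contain Theorems 11 and 12 of [3] for all $\sigma>1$ at once, with $C_\sigma=3$ and $c_\sigma=\frac12\ln2$. Indeed, for $N\ge1$ and $y\ge1$,
$$2^{1-N/2}\le3e^{-c_\sigma N^{1/\sigma}},\qquad 4\log_2y+5\le6\ln(3y)\le6\,[\ln(3y)]^\sigma .$$

### B. Lower bounds from mismatch

For a one variable target, Liu and Pira define the mismatch $\Delta_4(V)=\|V(4)-V(0)\|_{\rm op}$.

**Theorem 8 (Mismatch lower bound).** Let $V$ be a one variable tunable upload circuit such that $\langle u|V(t)|v\rangle$ has at most $S$ terms for all vectors $u,v$. If a fixed upload circuit $U$ of depth at most $D$ satisfies $\sup_{[0,1]}\|U-V\|_{\rm op}\le\varepsilon$, then
$$\Delta_4(V)\le2\cdot81^{D+S}\,\varepsilon. \tag{5}$$

See Appendix C for the proof. Expanding the product shows that $S=2^L$ is always admissible. Together with Theorem 7, this gives optimal depth $\Theta(\log(1/\varepsilon))$ for each fixed target with $\Delta_4(V)>0$.

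Theorem 18 of [3] asserts that $\Delta_4(V)\le2\Lambda^{2D+S}\varepsilon$ for a universal $\Lambda$, and follows from (5) with $\Lambda=81$. For $V(t)=e^{i\eta t\sigma_z}$ we have $S=2$ and $\Delta_4(V)=2|\sin2\eta|$. Then (5) gives $\varepsilon\ge2|\sin2\eta|\,\Lambda^{-(2D+1)}$ with $\Lambda=81^3$, which is Theorem 15 of [3].

## IV. Approximation Mechanisms

### A. Terms of one sign and upper bounds

An approximant must be accurate on the data interval, and unitarity requires it to be bounded by one on the whole period. Ref. [3] meets the second requirement by designing a target outside the data interval and approximating that too. For (4) the requirement holds automatically, because deleting terms from a sum of terms of one sign cannot increase its absolute value.

The factor $\cos\theta$ in (4) is what aligns the signs. The plain expansion of $e^{ib\theta}$ in $s=\sin\theta$ begins $1+ibs-b^2s^2/2$, and its truncation $1+ibs$ already leaves the unit disk. Ref. [7] starts from that expansion and invokes a general theorem on bounded polynomial approximation. Once $\cos\theta$ is factored out of the real part, that step is unnecessary.

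The imaginary part of our series is Newton's expansion of $\sin b\theta$ in powers of $\sin\theta$, and the real part comes from differentiating it. As a polynomial in $b$, the sum $P_N$ is the Lagrange interpolant of $e^{ib\theta}$ at $b=\pm1,\pm3,\dots,\pm(2N-1)$. In that form, $|P_N|\le1$ expresses the stability of maximally accurate advection schemes [8, 9]. In signal processing, $P_N$ is known as the Lagrange fractional delay filter [13]. The proofs below do not use these identifications.

### B. Differencing and lower bounds

The strategy is that of Liu and Pira. The error is small on $[0,1]$, periodicity forces it to be large at $t=4$, and so it must contain many frequencies. Nazarov's inequality handles arbitrary measurable sets, but here equally spaced samples suffice. A shifted difference of the samples removes one frequency and at most doubles their size, and iterating proves Lemma 5. Such differences are a classical device. Ref. [14] uses one, followed by a Remez inequality, to prove a lower bound for fractional queries.

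## V. Conclusion and Outlook

The upper bound for removing tunability follows from a sign pattern and a geometric series, together with the usual synthesis step. The matching lower bound follows from repeated differencing. The coefficient of $\log(1/\varepsilon)$ differs between our two bounds, and we have not determined its optimal value.

## Appendices

### Appendix A: Proof for realization

**Proof of Lemma 3.** The function $1-|P|^2$ is a nonnegative trigonometric polynomial of degree at most $d$ in $2\theta$. By Theorem 2 it equals $|Q|^2$, where $Q(\theta)=e^{-id\theta}q(e^{2i\theta})\in\mathcal E_d$. Thus $(P,Q)^T$ is a unit vector for every $\theta$. It suffices to show, by induction on $d$, that every unit vector valued function
$$v(\theta)=\sum_{j=0}^dv_je^{i(2j-d)\theta},\qquad v_j\in\mathbb C^2,$$
equals $R(\theta)|0\rangle$ for a product $R$ as in the lemma.

For $d=0$, any unit vector is the first column of a matrix in $SU(2)$. For $d\ge1$, the coefficient of $e^{2id\theta}$ in $\|v(\theta)\|^2=1$ gives $\langle v_0|v_d\rangle=0$. Hence some $B_0\in SU(2)$ satisfies $B_0^{-1}v_d\in\mathbb C|0\rangle$ and $B_0^{-1}v_0\in\mathbb C|1\rangle$, also when either vector vanishes.

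The first component of $B_0^{-1}v$ now lacks the frequency $-d$, and the second lacks the frequency $d$. So the unit vector $e^{-i\theta\sigma_z}B_0^{-1}v(\theta)$ has both components in $\mathcal E_{d-1}$, and the induction hypothesis applies to it. ∎

### Appendix B: Proofs for upper bounds

#### 1. The truncated series

**Proof of Lemma 4.** Expanded, (4) is a linear combination of products of an odd number, at most $2N-1$, of sines and cosines. Hence $P_N\in\mathcal E_{2N-1}$. By (3), we also have $\frac12\ge c_1\ge c_2\ge\dots\ge0$.

*The full series equals $e^{ib\theta}$.* For $|\theta|<\pi/2$, put $s=\sin\theta$ and $y(\theta)=\sum_{n\ge0}\frac{c_n}{2n+1}s^{2n+1}$. The coefficients are bounded and $|s|<1$, so we may differentiate termwise in $\theta$. Using $\cos^2\theta=1-s^2$ and then (3),
$$y'=\cos\theta\sum_{n\ge0}c_ns^{2n},\qquad y''=\sum_{n\ge0}\big[(2n+2)c_{n+1}-(2n+1)c_n\big]s^{2n+1}=-b^2y.$$
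Thus $F=y'+iby$ satisfies $F'=ibF$ and $F(0)=1$, so
$$e^{ib\theta}=F(\theta)=\sum_{n\ge0}c_ns^{2n}\left(\cos\theta+\frac{ib}{2n+1}\sin\theta\right),\qquad|\theta|<\frac\pi2. \tag{6}$$

*Boundedness.* The terms of (6) have nonnegative real parts, and their imaginary parts are nonnegative multiples of $b\sin\theta$. Therefore $|\operatorname{Re}P_N|\le|\cos b\theta|$ and $|\operatorname{Im}P_N|\le|\sin b\theta|$, which gives $|P_N|\le1$ for $|\theta|<\pi/2$. Since $|P_N|$ is continuous and $\pi$-periodic, the bound holds on $\mathbb R$.

*Error.* Each bracket in (6) has modulus at most one, and $s^2\le\frac12$ for $|\theta|\le\pi/4$. On that interval,
$$|e^{ib\theta}-P_N(\theta)|\le\sum_{n\ge N}\tfrac12\,2^{-n}=2^{-N}.\qquad∎$$

#### 2. Single gate upper bound

**Proof of Theorem 6.** Put $b=2\eta/\pi$ and $\theta=\frac\pi2(x-\frac12)$. Then $|b|\le\frac12$, and $|\theta|\le\pi/4$ for $x\in[0,1]$. Moreover,
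$$e^{i\theta\sigma_z}=e^{-i\pi\sigma_z/4}\,W(x),\qquad e^{iwx\sigma_z}=W(x)^K\,e^{i\eta\sigma_z/2}\,e^{ib\theta\sigma_z}. \tag{7}$$
Let $R$ be the product that Lemma 3 provides for the polynomial $P_N$ of Lemma 4, and set
$$U(x)=W(x)^K\,e^{i\eta\sigma_z/2}\,R(\theta).$$
By the first identity in (7), this is a fixed upload circuit of depth $|K|+2N-1$.

Since $R(\theta)\in SU(2)$, its diagonal entries are $P_N$ and $\overline{P_N}$. The second identity in (7) and unitary invariance give
$$\begin{aligned}\|U(x)-e^{iwx\sigma_z}\|_F^2&=4-2\operatorname{Re}\operatorname{tr}\big(e^{-ib\theta\sigma_z}R(\theta)\big)\\&=4\operatorname{Re}\big(1-e^{-ib\theta}P_N(\theta)\big)\le4\,|e^{ib\theta}-P_N(\theta)|\le2^{2-N}.\end{aligned}$$
For error $\varepsilon$, take $N=\lceil2\log_2(2/\varepsilon)\rceil$. Then $2N-1\le4\log_2(1/\varepsilon)+5$. ∎

#### 3. Circuit wise upper bound

**Proof of Theorem 7.** Replace each of the $Lm$ gates $e^{iw_{jk}x_k\sigma_z}$ by its circuit from Theorem 6. The depths add. The errors at most add, because $\|AB-A'B'\|_{\rm op}\le\|A-A'\|_{\rm op}+\|B-B'\|_{\rm op}$ for unitaries. Allowing error $\varepsilon/(Lm)$ per gate gives (2). ∎

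### Appendix C: Proofs for lower bounds

**Proof of Lemma 5.** We prove the following claim by induction on $n$.

> If $p_j=\sum_{l=0}^na_lz_l^{\,j}$ with all $|z_l|=1$, and $|p_0|,\dots,|p_n|\le M$, then $|p_j|\le3^jM$ for all $j\ge0$.

For $n=0$, $|p_j|$ is constant. For $n\ge1$, the sequence
$$r_j=p_{j+1}-z_np_j=\sum_{l=0}^{n-1}a_l(z_l-z_n)z_l^{\,j}$$
satisfies $|r_0|,\dots,|r_{n-1}|\le2M$, so $|r_j|\le2\cdot3^jM$ for all $j$. Hence $|p_{j+1}|\le|p_j|+2\cdot3^jM$, and the claim follows from $|p_0|\le M$.

The lemma is immediate for $n=0$. For $n\ge1$, apply the claim to $p_j=h(j/n)$ with $M=\sup_{[0,1]}|h|$, and take $j=4n$. ∎

**Proof of Theorem 8.** Choose unit vectors $u,v$ with $|\langle u|(V(4)-V(0))|v\rangle|=\Delta_4(V)$, and set $h(t)=\langle u|(V(t)-U(t))|v\rangle$. Then $|h|\le\varepsilon$ on $[0,1]$.

If $U$ has depth $d\le D$, expanding its product shows that $\langle u|U(t)|v\rangle$ lies in $\mathcal E_d$ as a function of $\pi t/2$. So $h$ has at most $D+S+1$ terms. Also $U(4)=U(0)$, because $W(4)=W(0)$. Lemma 5 now gives
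$$\Delta_4(V)=|h(4)-h(0)|\le(81^{D+S}+1)\,\varepsilon\le2\cdot81^{D+S}\,\varepsilon.\qquad∎$$
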